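# One Policy for Every Relaxed State Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

State-adversarial training replaces the parameter distribution of domain randomization (DR) with perturbations of the next state. The relaxed adversary of Lien et al. (2023) limits the resulting conservatism by striking only with probability $1-\alpha$. A prior remains, however, in the choice of $\alpha$ and of the radius $\epsilon$. We determine how much that knowledge is worth for linear simulators, with any perturbation norm and any cost that is a power of a seminorm of the trajectory. A *single* policy is optimal in the nominal environment and is within an absolute constant of the optimal loss for *every* pair $(\alpha,\epsilon)$. The guarantee holds within one episode, and the constant does not depend on the dimension, the horizon, or the dynamics. For priors with $k$ nonzero radii and horizon $H$, the best possible ratio is $\Theta(\min\{k,\sqrt{\log H}\})$. For quadratic costs, an explicit construction turns one worst-case policy into a policy that is near-optimal for all priors.

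## 1. Introduction

A policy trained in simulation meets different dynamics when it is deployed. DR prepares for this by averaging over simulator parameters (Tobin et al., 2017), which requires access to those parameters and a prior on them. Perturbing the next state instead (Kuang et al., 2022) removes the first requirement. But an agent that expects the worst perturbation at every step is over-conservative.

Lien et al. (2023) therefore mix the nominal and adversarial transitions with weights $\alpha$ and $1-\alpha$. They interpret $\alpha$ as a prior and tune it during training, aiming for good average-case and worst-case returns together. Their analysis bounds the gap between these two returns for a given policy. It does not compare that policy with the best one for the adversary that actually appears.

A toy problem shows why this comparison is demanding. A shock $w_t\in[-1,1]$ arrives at each of $H$ steps, the agent absorbs an amount $a_t$, and the cost is
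$$\sum_t|w_t-a_t|+\sqrt H\max_t|a_t|. \tag{1}$$
Absorbing everything costs $\sqrt H$ for an isolated shock that could have cost $1$. Absorbing nothing costs $H$ under a persistent attack that could have cost $\sqrt H$. Every linear compromise also loses a factor of order $\sqrt H$ (Section 5).

In this example the agent can simply count shocks. In a general simulator, some steps matter far more than others, and the adversary can hide its strength until those steps arrive. We ask: *can one policy be nearly optimal against every relaxed state adversary, and what does an unknown prior cost in general?*

We answer both questions for linear simulators.

1. One policy is $75$-competitive for all $(\alpha,\epsilon)$ and is exactly optimal when there is no perturbation (Theorem 1). It combines policies trained for fixed values of $\alpha$, using only rollouts of the nominal simulator.
2. For quadratic costs, an optimal worst-case policy yields a policy that is $15$-competitive for every distribution of radii (Theorem 2).
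3. For general costs, the optimal ratio over priors with $k$ nonzero radii is $\Theta(\min\{k,\sqrt{\log H}\})$. Over all priors it is $\Theta(\sqrt{\log H})$ (Theorems 3 and 4).

## 2. Related Work

**Domain Randomization and State Adversaries.** Robust Markov decision processes optimize against a known uncertainty set (Iyengar, 2005). Kuang et al. (2022) generate this set by state perturbations, and Lien et al. (2023) introduce the relaxation studied here. Tessler et al. (2019) use a similar mixture for actions. Chen et al. (2022) bound the sim-to-real gap of DR when the real environment belongs to a given simulator class.

**Adapting to an Unknown Adversary.** Liu et al. (2024) choose among pre-trained defenses with a bandit algorithm. Appel & Kosoy (2025) compete with the robust value of an unknown model, which is also our benchmark. Both bound additive regret over many episodes, in terms of the complexity of a policy or model class. Kurtz & van Parys (2026) compare a static decision with the robust optimum at all radii. Our bounds are multiplicative and hold within one episode.

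**Multi-Objective Linear Control.** The closest earlier theorem is due to Kaftal et al. (1992); see also Foias & Frazho (1992). It gives one causal linear approximant that is near-optimal in both the $H_2$ and the $H_\infty$ sense. That result concerns two criteria and relies on Hilbert space structure. We treat arbitrary norms and a continuum of adversaries, where linear policies provably fail. Competitive control (Goel & Hassibi, 2023) uses a stronger, clairvoyant benchmark, and its ratio depends on the system.

Our proofs borrow several classical ideas:

- superposition of partial controllers (Raković et al., 2012);
- rent-or-buy thresholds (Karlin et al., 1994);
- restarting with a separate term for the largest jump (Hoffmann-Jørgensen, 1974);
- approachability (Blackwell, 1956);
- boosted sampling (Gupta et al., 2004).

The square-root balance and the lower bound are in the spirit of universal and online set cover (Jia et al., 2005; Alon et al., 2003).

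## 3. Preliminaries

States $s_t\in\mathbb R^d$ and actions $a_t\in\mathbb R^{d'}$ are measured as deviations from a nominal plan. They evolve by
$$s_t=A_ts_{t-1}+B_ta_{t-1}+w_t,\qquad t=1,\dots,H,$$
with $s_0=0$, $a_0=0$ and $H\ge2$. The matrices are arbitrary. The state perturbation $w_t$ is measured in an arbitrary norm $\|\cdot\|$.

The trajectory $z=(s_1,a_1,\dots,s_H,a_H)$ is linear in $(w,a)$. Its return is $-N(z)^q$, where $q\ge1$ and $N$ is a seminorm. We assume that no action is free: $N(z)>0$ whenever $w=0$ and $a\ne0$. This covers linear-quadratic control, sums of absolute deviations, and peak costs, with or without discounting.

The agent can compute $w_t$ from what it observes. A policy $\pi$ is therefore a sequence of Borel maps $a_t=\pi_t(w_1,\dots,w_t)$, and $z^\pi(w)$ denotes its trajectory. By Jensen's inequality, randomized policies offer no advantage.

We use *superposition* throughout. If the agent causally splits $w=\sum_iw^i$ and plays $\sum_i\pi^i(w^i)$, its trajectory is $\sum_iz^{\pi^i}(w^i)$.

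The *nominal recovery* $\Psi_t(v)$ is a trajectory of least $N$ whose only perturbation is $w_t=v$ and whose actions vanish before time $t$. Ties are broken by the Euclidean norm of the actions. Set
$$I_t=\max_{\|v\|\le1}N(\Psi_t(v)),$$
so that $N(\Psi_t(v))\le I_t\|v\|$.

We write $w_{(\tau,t]}$ for $w$ with the entries outside $(\tau,t]$ set to zero. For $x>0$, $\lceil x\rceil_2$ is the least element of $2^{\mathbb Z}$ that is at least $x$, and $\lceil0\rceil_2=0$.

## 4. Prior-Free State-Adversarial Policies

### 4.1. Priors and Competitive Ratios

**Definition 1 (State Adversary with a Prior).** A *prior* $\mathcal D$ is a distribution of a radius $\sigma\ge0$ with finite $q$-th moment. A process $w$ adapted to a filtration $(\mathcal F_t)$ is *$\mathcal D$-admissible* if
$$\Pr(\|w_t\|>x\mid\mathcal F_{t-1})\le\mathcal D(\sigma>x)\qquad\text{for all }t\text{ and }x\ge0.$$
The *relaxed prior* is $\mathcal R_{\alpha,\epsilon}=\alpha\delta_0+(1-\alpha)\delta_\epsilon$.

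Equivalently, a fresh radius $\sigma_t\sim\mathcal D$ is drawn at each step, and an adversary who sees the past chooses any $w_t$ with $\|w_t\|\le\sigma_t$. The randomized quantile transform provides this coupling. The agent does not observe $\sigma_t$.

**Definition 2 (Loss and Competitive Ratio).** Let
$$L(\pi|\mathcal D)=\sup_{w\ \mathcal D\text{-admissible}}\big(\mathbb E\,N(z^\pi(w))^q\big)^{1/q},\qquad L^*(\mathcal D)=\inf_\pi L(\pi|\mathcal D).$$
A policy is *$C$-competitive* on a family of priors if $L(\pi|\mathcal D)\le C\,L^*(\mathcal D)$ for every member. We abbreviate
$$\ell(p)=L^*(\mathcal R_{1-p,1}),\qquad \rho_\lambda=\sup\{p\in[0,1]:\ell(p)\le\lambda\}.$$

**Remark 1.** The adversary of Lien et al. (2023) moves to the neighbor of lowest nominal value, which is one admissible choice. Definition 2 evaluates both our policy and the benchmark against their own best-responding adversaries.

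**Lemma 1 (Basic Properties).**

- **(a)** $L^*$ is monotone in the stochastic order, and multiplying all radii by $c>0$ multiplies $L^*$ by $c$. Every policy can be replaced by one with $\pi(0)=0$ without increasing any loss.
- **(b)** If $c\ge1$ and $\mathcal D'(\sigma>x)\le c\,\mathcal D(\sigma>x)$ for all $x\ge0$, then $L^*(\mathcal D')\le cL^*(\mathcal D)$. In particular, $\ell(\rho_\lambda)\le\lambda$.
- **(c)** Every $\mathcal D$-admissible $w$ satisfies $\mathbb E\max_t(I_t\|w_t\|)^q\le L^*(\mathcal D)^q$.
- **(d)** For such $w$, every policy $\pi$ and every $x>0$,
$$\Pr\Big(\max_tN(z^\pi(w_{(0,t]}))>x\Big)\le \big(L(\pi|\mathcal D)/x\big)^q.$$

Appendix A contains the proof. From now on, all base policies satisfy $\pi(0)=0$. By causality, they take no action until they receive a nonzero input.

### 4.2. Online Adaptation to Every Relaxation Parameter

The agent does not estimate $\alpha$. It keeps a loss budget $\lambda$ and a base policy $\pi_\lambda$ suited to that budget. After each perturbation, it rolls out the nominal simulator to find the loss that $\pi_\lambda$ would incur *if the attack stopped now*. If this loss is too large, the agent raises the budget.

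> **Algorithm 1: Budget Escalation**
>
> **Input:** base policies $(\pi_\lambda)_{\lambda\in2^{\mathbb Z}}$ and a threshold $K$.
>
> Set $\lambda\leftarrow0$ and $\tau\leftarrow0$. For $t=1,\dots,H$:
>
> 1. Observe $s_t$ and compute $w_t$.
> 2. If $\lambda>0$ and $N(z^{\pi_\lambda}(w_{(\tau,t]}))\le K\lambda$, pass $w_t$ to $\pi_\lambda$.
> 3. Otherwise, start the recovery $\Psi_t(w_t)$. Set $\lambda\leftarrow\lceil\max\{2\lambda,N(\Psi_t(w_t))\}\rceil_2$ and $\tau\leftarrow t$.
> 4. Pass $0$ to every base policy that did not receive $w_t$.
> 5. Play the sum of the current actions of all base policies and all started recoveries.

**Lemma 2 (From Known to Unknown Budgets).** Let $\mathfrak F$ be a family of priors. Suppose that for every $\lambda\in2^{\mathbb Z}$, every $\mathcal D\in\mathfrak F$ with $L^*(\mathcal D)\le\lambda$, and every $\mathcal D$-admissible $w$,
$$\Pr\Big(\max_tN(z^{\pi_\lambda}(w_{(0,t]}))>K\lambda\Big)\le4^{-q}. \tag{2}$$
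Then Algorithm 1 is $14(K+1)$-competitive on $\mathfrak F$.

Appendix B contains the proof. Budgets that are too small do little harm, because their losses are capped and sum geometrically. Budgets that are large enough are rarely abandoned. The perturbation that triggers an escalation may be atypical, so it goes to a nominal recovery, whose cost is controlled by Lemma 1(c).

The radius can be removed at no further cost. For $x\ge0$, let $w^x_t=w_t/\|w_t\|$ if $\|w_t\|>x$, and let $w^x_t=0$ otherwise. The *radius-free version* of a policy $\pi$ with $\pi(0)=0$ is
$$\bar\pi(w)=\int_0^\infty\pi(w^x)\,dx. \tag{3}$$
This policy is causal, and the integral is a sum of at most $H$ terms.

**Theorem 1 (One Policy for All Relaxed Adversaries).** For every simulator of Section 3, there is a policy $\hat\pi$ such that
$$L(\hat\pi|\mathcal R_{\alpha,\epsilon})\le75\,L^*(\mathcal R_{\alpha,\epsilon})\qquad\text{for all }\alpha\in[0,1]\text{ and }\epsilon\ge0.$$
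The same policy is $75k$-competitive on the priors with at most $k$ nonzero radii, for every $k$.

Appendix C contains the proof.

**Connection with DR.** At $\alpha=1$ the policy has zero loss, and at $\alpha=0$ it is near-optimal in the worst case at every radius. The bound is pointwise, so it also holds after averaging over any distribution of $(\alpha,\epsilon)$ drawn once per episode. Thus $\hat\pi$ competes with the best average-case policy for every such distribution, without knowing it.

**Remark 2.** Nonzero initial states and reference trajectories give a cost $N(z_0+z)^q$. Adding the nominal optimal plan to a $C$-competitive policy then yields ratio $C+1$ and exact nominal optimality. Indeed, the new optimum is at least the nominal optimum, because $w=0$ is admissible. It is also at least $L^*(\mathcal D)$, because the odd part $(\pi(w)-\pi(-w))/2$ of a policy cancels $z_0$.

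### 4.3. Arbitrary Priors

General priors are not totally ordered, so the priors with a given budget have no strongest member to train against. Quadratic costs avoid this difficulty, because only the moments $m_1=\mathbb E\sigma$ and $m_2=\mathbb E\sigma^2$ matter.

Let $q=2$ and $N(z)^2=\langle z,z\rangle$ for a positive semidefinite form. Each $\Psi_t$ is then linear. Take any policy $\pi^{\rm wc}$ with worst-case loss $W=L(\pi^{\rm wc}|\delta_1)\in(0,\infty)$. Starting from $r_0=0$, compute
$$b_t=\frac{N(r_{t-1})}{4W},\qquad v_t\in\arg\max_{\|v\|\le b_t}\langle r_{t-1},\Psi_tv\rangle,\qquad r_t=r_{t-1}+\Psi_t(w_t-v_t). \tag{4}$$
The agent passes $v_t$ to the radius-free version of $\pi^{\rm wc}$ and recovers nominally from $w_t-v_t$. For the $L_\infty$ norm, $v_t$ is a gradient-sign perturbation whose strength tunes itself.

**Theorem 2 (Quadratic Costs Need No Prior).** Let $\bar I=(\sum_tI_t^2)^{1/2}$. For every prior $\mathcal D$, the policy $\pi$ of Equation 4 satisfies
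$$L(\pi|\mathcal D)\le15\max\{m_1W,\sqrt{m_2}\,\bar I\},\qquad\text{while}\qquad L^*(\mathcal D)\ge\max\{m_1\ell(1),\sqrt{m_2}\,\bar I\}.$$
Hence, if $\pi^{\rm wc}$ is within a factor $c$ of worst-case optimal, then $\pi$ is $15c$-competitive on all priors.

Appendix D contains the proof. The theorem also justifies the relaxed model for quadratic costs. Every nonzero prior has, within a factor $15$, the same optimal loss as the relaxed prior with $\epsilon=m_2/m_1$ and $1-\alpha=m_1^2/m_2$.

**Theorem 3 (All Priors and All Costs).** For every simulator of Section 3, some policy is $O(4^q\sqrt{\log H})$-competitive on all priors. The implied constant is absolute.

Appendix E contains the proof.

**Why does a square root appear?** By Lemma 2 and minimax duality, it suffices to face a random prior with a known law and a known budget. The agent draws $m$ sample priors and prepares a policy for each, at a cost of order $m$. It routes each perturbation using the posterior median of the rate at which that magnitude can occur. Only $O(\log H)$ magnitudes matter. For each one, the true rate exceeds all sampled rates with probability at most $1/(m+1)$. The total is of order $m+(\log H)/m$.

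## 5. Lower Bounds and Tightness

**Theorem 4 (The Price of an Unknown Prior).** For each $q\ge1$ there is $c_q>0$ with the following property. If $1\le k\le\frac12\sqrt{\log_2H}$, there is a simulator of horizon $H$ in which no policy is better than $c_qk$-competitive on the priors with $k$ nonzero radii.

Appendix F contains the proof.

Let $\mathrm{Price}_k(H)$ be the best competitive ratio on priors with at most $k$ nonzero radii, in the worst case over simulators of horizon $H$. Let $k=\infty$ stand for all priors. Theorems 1, 3 and 4, together with the trivial lower bound $1$, give the following.

**Corollary 1.** For each fixed $q$, uniformly in $k\in\{1,2,\dots,\infty\}$ and $H\ge2$,
$$\mathrm{Price}_k(H)=\Theta\big(\min\{k,\sqrt{\log H}\}\big).$$

**One Parameter Cannot Represent Every Prior.** Lemma 2 of Lien et al. (2023) matches a prior to some $\alpha$ for a *fixed* policy. For the per-step priors studied here, no such match holds uniformly over policies. Suppose every $\mathcal D$ had a relaxed prior under which each policy's loss agreed with its loss under $\mathcal D$ up to a factor $c$. Then $\hat\pi$ would be $75c^2$-competitive on all priors, and Theorem 4 forces $c\to\infty$ with $H$.

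**Linear Policies Do Not Suffice.** Consider Equation 1, with $s_t=w_t$ and $q=1$. Let $a=\Theta w$ be a linear policy, and put $\theta=\frac1H\sum_t|\Theta_{tt}|$.

- Under independent random signs, its loss is at least $H(1-\theta)$, whereas $\ell(1)\le\sqrt H$.
- Under unit shocks at rate $1/H$, each step is the only shock with probability at least $1/(eH)$. Its loss is at least $\theta\sqrt H/e$, whereas $\ell(1/H)\le1$.

Every linear policy therefore has ratio at least $\sqrt H/(1+e)$ on the relaxed priors.

**Some Structure Is Necessary.** In a general decision process, let the agent choose between two roads. One costs $1$. The other costs $M$ if attacked and $0$ otherwise. A finite ratio at $\alpha=1$ forces the second road, which has ratio $M$ at $\alpha=0$. Theorem 1 therefore cannot extend to all simulators.

## 6. Concluding Remarks

For linear simulators, the goal that motivates relaxed state-adversarial training is attainable up to a constant factor. One policy serves the nominal case, the worst case, and every relaxation between them. Richer priors cost $\Theta(\sqrt{\log H})$ in general, and only a constant for quadratic costs.

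**Limitations and Future Work.** The proofs require deterministic linear nominal dynamics, full state observation, and symmetric homogeneous costs. The constants are not optimized. Theorems 1 and 2 are explicit reductions to known-prior training, whose computational cost we do not address. Theorem 3 is an existence result. An efficient version of it, and the best constant in Theorem 1, remain open.

## Appendix A. Proof of Lemma 1

**(a)** A stochastically larger prior admits more processes. Scaling follows by replacing $\pi$ with $w\mapsto c\pi(w/c)$. The odd part of $\pi$ has trajectory $(z^\pi(w)-z^\pi(-w))/2$, and $-w$ is admissible whenever $w$ is.

**(b)** Let $\chi_t$ be independent Bernoulli variables of mean $1/c$, independent of $w$. If $w$ is $\mathcal D'$-admissible, then $\chi w=(\chi_tw_t)_t$ is $\mathcal D$-admissible. The policy $w\mapsto c\,\mathbb E_\chi\pi(\chi w)$ has trajectory $c\,\mathbb E_\chi z^\pi(\chi w)$. By Jensen's inequality, its loss under $\mathcal D'$ is at most $cL(\pi|\mathcal D)$.

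For $0<p<\rho_\lambda$, this gives $\ell(\rho_\lambda)\le(\rho_\lambda/p)\lambda$. Let $p\uparrow\rho_\lambda$. If $\rho_\lambda=0$, use $\ell(0)=0$.

**(c)** Choose unit vectors $u_t$ with $N(\Psi_t(u_t))=I_t$. Take independent radii $\sigma_t\sim\mathcal D$ and independent uniform signs $\xi_t$, and set
$$w'_t=\sigma_t\xi_tu_t. \tag{5}$$
Fix the radii and any policy $\pi$. By linearity and causality, $\mathbb E_\xi[\xi_tz^\pi(w')]$ is a trajectory whose only perturbation is $\sigma_tu_t$ at time $t$, and whose actions vanish before $t$. Hence
$$\mathbb E_\xi N(z^\pi(w'))\ge\max_t\sigma_tI_t.$$
It follows that $L^*(\mathcal D)^q\ge\mathbb E\max_t(\sigma_tI_t)^q$. The coupling $\|w_t\|\le\sigma_t$ proves the claim.

**(d)** Let $\tau$ be the first $t$ with $N(z^\pi(w_{(0,t]}))>x$, or $H$ if there is none. The stopped process $w_{(0,\tau]}$ is admissible. Apply Markov's inequality to $N(z^\pi(w_{(0,\tau]}))^q$. ∎

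## Appendix B. Proof of Lemma 2

Fix $\mathcal D\in\mathfrak F$ and an admissible $w$. Write $L=L^*(\mathcal D)$ and $M=\max_tI_t\|w_t\|$. Lemma 1(c) gives $\mathbb EM^q\le L^q$. If $L=0$, every recovery is free, the budget stays at zero, and the loss is zero. Assume $L>0$.

Let $\mathcal B$ be the random set of positive budgets visited. The recovery that opens budget $\lambda$ costs at most $\lambda$. The complete input of $\pi_\lambda$ is either zero or the last segment that passed the test, so its trajectory costs at most $K\lambda$. All other recoveries are free. By superposition,
$$N(z)\le(K+1)\sum_{\lambda\in\mathcal B}\lambda. \tag{6}$$

Put $\lambda^*=\lceil L\rceil_2<2L$. The budgets below $\lambda^*$ sum to at most $2L$. Define
$$\mathcal B^+=\{\lambda\in\mathcal B:\lambda\ge\lambda^*\},\qquad\Phi=\mathbb E\sum_{\lambda\in\mathcal B^+}\lambda^q.$$
The quantity $\Phi$ is finite because every budget is at most $2^HM$.

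Fix $\lambda\ge\lambda^*$ and a time $\tau$. The event that $\lambda$ is opened at $\tau$ belongs to $\mathcal F_\tau$. Conditionally on this event, $w_{(\tau,H]}$ is $\mathcal D$-admissible. Applying Equation 2 and summing over $\tau$ gives
$$\Pr(\lambda\text{ is opened and later abandoned})\le4^{-q}\Pr(\lambda\in\mathcal B).$$

Every $\lambda\in\mathcal B^+$ falls into one of three cases:

- it equals $\lambda^*$;
- it was set by a recovery cost, so $\lambda<2M$;
- it is twice an abandoned budget in $\mathcal B^+$.

Let $\beta=1-2^{-q}\ge1/2$. Since the budgets are distinct powers of two,
$$\Phi\le(2L)^q+\beta^{-1}\mathbb E(2M)^q+2^q4^{-q}\Phi.$$
Therefore $\beta\Phi\le3(2L)^q$.

Add the elements of $\mathcal B^+$ in increasing order. Each new $\lambda$ exceeds the preceding partial sum, so by convexity it raises the $q$-th power of that sum by at most $(2\lambda)^q-\lambda^q$. Thus
$$\mathbb E\Big(\sum_{\lambda\in\mathcal B^+}\lambda\Big)^q\le2^q\beta\Phi\le3(4L)^q\le(12L)^q.$$
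Equation 6 and Minkowski's inequality bound the loss by $14(K+1)L$. ∎

## Appendix C. Proof of Theorem 1

By Lemma 1(b), we can choose base policies with
$$L(\pi_\lambda|\mathcal R_{1-\rho_\lambda,1})\le1.05\lambda.$$
If $\ell(p)\le\lambda$, then $p\le\rho_\lambda$, so the same bound holds under $\mathcal R_{1-p,1}$. Lemma 1(d) gives Equation 2 with $K=4.2$. By Lemma 2, Algorithm 1 defines a policy $\pi^\circ$ with $\pi^\circ(0)=0$ and
$$L(\pi^\circ|\mathcal R_{1-p,1})\le75\,\ell(p)\qquad\text{for all }p\in[0,1].$$

Let $\hat\pi$ be its radius-free version. Since $w=\int_0^\infty w^x\,dx$, we have $z^{\hat\pi}(w)=\int_0^\infty z^{\pi^\circ}(w^x)\,dx$. If $w$ is $\mathcal D$-admissible, then $w^x$ is $\mathcal R_{1-p,1}$-admissible with $p=\mathcal D(\sigma>x)$. Minkowski's inequality gives
$$L(\hat\pi|\mathcal D)\le75\int_0^\infty\ell\big(\mathcal D(\sigma>x)\big)\,dx.$$

If the nonzero radii of $\mathcal D$ are $\epsilon_1<\dots<\epsilon_k$, the integral is at most $\sum_i\epsilon_i\,\ell(\mathcal D(\sigma\ge\epsilon_i))$. Each term is the optimal loss of a relaxed prior that $\mathcal D$ dominates, so each is at most $L^*(\mathcal D)$. The case $k=1$ is the first claim. ∎

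## Appendix D. Proof of Theorem 2

**Lower bounds.** Assume $m_1>0$, and let $\pi'$ have finite loss under $\mathcal D$. Its actions are square integrable under admissible processes, because no action is free.

For a sequence $v$ in the unit ball and independent radii $\sigma_t\sim\mathcal D$, the process $\sigma v=(\sigma_tv_t)_t$ is admissible. The policy $v\mapsto\mathbb E_\sigma\pi'(\sigma v)/m_1$ therefore has worst-case loss at most $L(\pi'|\mathcal D)/m_1$. This proves $L^*(\mathcal D)\ge m_1\ell(1)$.

Now use the process $w'$ of Equation 5. The variables $\phi_t=\sigma_t\xi_t/\sqrt{m_2}$ are orthonormal. The trajectory $\mathbb E[\phi_tz^{\pi'}(w')]$ has the single perturbation $\sqrt{m_2}\,u_t$ and no action before $t$. Bessel's inequality gives $\mathbb EN(z^{\pi'}(w'))^2\ge m_2\bar I^2$.

Taking $\mathcal D=\delta_1$ also shows that $\bar I\le\ell(1)\le W$.

**Upper bound.** By Equation 3, the trajectory produced from $v$ costs at most $W\max_t\|v_t\|$. The recoveries sum to $r_H$. Hence
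$$N(z)\le\tfrac54\max_tN(r_t). \tag{7}$$

Set
$$\Lambda=\max\{m_1W,\sqrt{m_2}\,\bar I\},\quad R=4m_1W,\quad d_t=(N(r_t)-R)_+,\quad D=\max_td_t.$$
Let $x=(\mathbb ED^2)^{1/2}$. It is finite because $N(r_t)\le\frac54N(r_{t-1})+I_t\|w_t\|$.

Put $g_t=d_{t-1}r_{t-1}/N(r_{t-1})$, with $g_t=0$ if $d_{t-1}=0$. Then $N(g_t)=d_{t-1}$ and $N(r_{t-1}-g_t)\le R$. Thus $d_t\le N(g_t+\Psi_t(w_t-v_t))$, and
$$d_t^2\le d_{t-1}^2+2\langle g_t,\Psi_t(w_t-v_t)\rangle+I_t^2(\|w_t\|+b_t)^2.$$

The conditional mean $\bar w_t=\mathbb E[w_t|\mathcal F_{t-1}]$ has norm at most $m_1$. Whenever $g_t\ne0$, we have $b_t>m_1$, so the choice of $v_t$ gives $\langle g_t,\Psi_t(\bar w_t-v_t)\rangle\le0$. Summing over $t$,
$$D^2\le2\max_t|X_t|+\sum_tI_t^2(\|w_t\|+b_t)^2,\qquad X_t=\sum_{i\le t}\langle g_i,\Psi_i(w_i-\bar w_i)\rangle. \tag{8}$$

The martingale $X$ has total predictable variation $V^2\le D^2m_2\bar I^2\le D^2\Lambda^2$. Following Lenglart (1977), stop it before this variation exceeds $y^2$ and apply Doob's inequality:
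$$\Pr\big(\max_t|X_t|>y\big)\le\Pr(V>y)+y^{-2}\,\mathbb E\min\{V,y\}^2.$$
Integrating over $y>0$ gives $\mathbb E\max_t|X_t|\le3\mathbb EV\le3\Lambda x$.

Also, $b_t\le(D+R)/(4W)$, $\bar I\le W$ and $R\le4\Lambda$. By Minkowski's inequality, the last sum in the bound on $D^2$ has expectation at most $(2\Lambda+x/4)^2$. Equation 8 now gives
$$x^2\le6\Lambda x+(2\Lambda+x/4)^2,$$
so $x\le8\Lambda$. By Equation 7, the loss is at most $\frac54(x+R)\le15\Lambda$. ∎

## Appendix E. Proof of Theorem 3

In Steps 1–4, the quantities $L$, $L^*$, $\ell$ and $\rho_\lambda$ are taken with exponent $1$. Put $\Sigma=\sum_tI_t$. We may assume $\Sigma>0$, since otherwise nominal recovery has zero loss.

Choose a finite set $\mathcal V$ of unit vectors whose convex hull contains the ball of radius $1/2$. Let
$$\mathcal W=\{0\}\cup\{2^jv:j\in\mathbb Z,\ v\in\mathcal V\}.$$
A *scenario* $\theta$ is a finitely supported law on $\mathcal W^H$, together with a prior $\mathcal D_\theta$ for which it is admissible and which satisfies $L^*(\mathcal D_\theta)\le1$. Define
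$$p_j^\theta=\mathcal D_\theta(\sigma\ge2^j),\qquad c_j^\theta=2^j\ell(p_j^\theta).$$
Lemma 1(a) gives $c_j^\theta\le1$.

**Step 1: Few magnitudes matter.** Let $J=\{j:1<2^j\Sigma<H^2\}$, so that $|J|\le2\log_2H+1$. We claim that
$$\sum_{j\notin J}c_j^\theta\le8. \tag{9}$$

Recovering from every perturbation gives $\ell(p)\le p\Sigma$. Lemma 1(c) gives $\ell(p)\ge p\Sigma/H$. By the first bound, the indices with $2^j\Sigma\le1$ contribute at most $2$.

Let $j_1$ be the least index with $2^{j_1}\Sigma\ge H^2$. The second bound and $c_{j_1}^\theta\le1$ give $p_{j_1}^\theta\le1/H$. Take independent radii from $\mathcal D_\theta$, and restrict to the event that exactly one is at least $2^{j_1}$. Lemma 1(c) yields
$$1\ge\mathbb E\max_t\sigma_tI_t\ge(1-1/H)^{H-1}\,\Sigma\,\mathbb E[\sigma;\sigma\ge2^{j_1}].$$
Therefore
$$\sum_{j\ge j_1}c_j^\theta\le\Sigma\sum_{j\ge j_1}2^jp_j^\theta\le2\Sigma\,\mathbb E[\sigma;\sigma\ge2^{j_1}]\le2e.$$
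This proves Equation 9.

**Step 2: A known mixture of scenarios.** Let $\theta$ have a known distribution on finitely many scenarios, and draw $w$ from $\theta$. The agent sees only $\mathcal F_t=\sigma(w_1,\dots,w_t)$. We show that
$$\inf_\pi\mathbb EN(z^\pi(w))\le K_H:=2m+48\Big(8+\frac{|J|}{m+1}\Big),\qquad m=\lceil\sqrt{\log_2H}\rceil. \tag{10}$$
Note that $K_H=O(\sqrt{\log H})$.

Draw independent copies $\theta_1,\dots,\theta_m$ of $\theta$, and hold them fixed for now. Let $B_j$ be the event $p_j^\theta>\max_ip_j^{\theta_i}$.

When $\|w_t\|=2^j$, let $\hat p_t$ be a median of $p_j^\theta$ given $\mathcal F_t$. Route $w_t$ as follows:

- If $\hat p_t\le p_j^{\theta_i}$ for some $i$, send it to *stream $i$* for the least such $i$.
- Otherwise, send it to *stream $(j,\lambda)$*, where $\lambda=\lceil\max\{\ell(\hat p_t),I_t\}\rceil_2$. If $\lambda=0$, recover from it for free.

Only finitely many streams can be used. Each is served by a policy arbitrarily close to optimal, and we omit this vanishing slack.

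We use one observation three times. If $E\in\mathcal F_t$ and $\Pr(G|\mathcal F_t)\ge1/2$ on $E$, then
$$\Pr(E|\mathcal F_{t-1})\le2\Pr(E\cap G|\mathcal F_{t-1}). \tag{11}$$

*Loss of stream $i$.* Fix $j$. Let $E$ be the event that $w_t$ goes to stream $i$ and has norm $2^{j_t}\ge2^j$. The median property allows us to take $G=\{p^\theta_{j_t}\le p^{\theta_i}_{j_t}\}$.

Given $\theta$, let $j'\ge j$ be the least index with $p_{j'}^\theta\le p_{j'}^{\theta_i}$. If there is none, $E\cap G$ is empty. Otherwise $E\cap G$ implies $\|w_t\|\ge2^{j'}$. Given $\theta$ and $\mathcal F_{t-1}$, this has probability at most
$$p_{j'}^\theta\le p_{j'}^{\theta_i}\le p_j^{\theta_i}.$$
By Equation 11, the conditional tails of stream $i$ are at most twice those of $\mathcal D_{\theta_i}$. By Lemma 1(b), the stream can be served with expected loss at most $2$.

*Loss of stream $(j,\lambda)$ once used.* Routing $w_t$ here implies $\hat p_t\le\rho_\lambda$. Equation 11 with $G=\{p_j^\theta\le\rho_\lambda\}$ shows that this happens with probability at most $2\rho_\lambda$ given $\mathcal F_{t-1}$.

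Recover nominally from the first element of the stream, at cost at most $2^jI_t\le2^j\lambda$. Pass the later elements to a policy for radius $2^j$ and rate $\min\{1,2\rho_\lambda\}$. Conditionally on the history at first use, Lemma 1(a,b) bounds the expected loss of that policy by $2\cdot2^j\lambda$. So the stream contributes at most
$$3\cdot2^j\lambda\,\Pr(\text{stream }(j,\lambda)\text{ is used}).$$

*Probability of use.* Let $Y_j$ be the maximum of $\ell(p_j^\theta)$ and of all $I_t$ with $\|w_t\|=2^j$. Applying Lemma 1(c) to the process $2^{-j}w_t\mathbf 1\{\|w_t\|=2^j\}$ gives
$$\mathbb E[Y_j|\theta]\le2\ell(p_j^\theta).$$

Let $E$ be the event that the stream is first used at time $t$, and let $G=\{p_j^\theta\ge\hat p_t\}$. On $E\cap G$, the event $B_j$ holds and $Y_j>\lambda/2$. Taking expectations in Equation 11 and summing over these disjoint events $E$,
$$\Pr(\text{stream }(j,\lambda)\text{ is used})\le2\Pr(B_j,\ Y_j>\lambda/2).$$

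The powers of two below $2Y_j$ sum to at most $4Y_j$. By superposition, the total expected loss is at most
$$2m+24\sum_j2^j\,\mathbb E[Y_j;B_j]\le2m+48\sum_j\mathbb E[c_j^\theta;B_j].$$

Now average over $\theta_1,\dots,\theta_m$. Exchangeability gives $\Pr(B_j)\le1/(m+1)$. Use $c_j^\theta\le1$ for $j\in J$ and Equation 9 elsewhere. This proves Equation 10.

**Step 3: One policy for all scenarios.** For finitely many scenarios, only finitely many histories matter. The expected loss is convex and continuous in the actions at those histories, and linear in the mixture weights, which range over a simplex. The minimax theorem (Sion, 1958) lets us exchange the infimum over actions with the maximum over weights. So some policy has expected loss at most $K_H+1$ in each of these scenarios.

To pass to all scenarios, add a point $\infty$ to the action space at each of the countably many histories over $\mathcal W$. The product of these spaces is compact. Assign infinite loss to a policy that plays $\infty$ with positive probability. Because no action is free, the expected loss in each scenario is lower semicontinuous.

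The sets of policies with loss at most $K_H+1$ in a given scenario are therefore closed, and they have the finite intersection property. Take a common point. It plays $\infty$ only at histories that no scenario reaches, and we replace those actions by $0$.

**Step 4: Removing the discretization.** Let $w$ be $\mathcal W$-valued and admissible for a prior with $L^*\le1$. The truncations $w_t\mathbf 1\{2^{-r}\le\|w_t\|\le2^r\}$ are scenarios, and they equal $w$ for all large $r$. By Fatou's lemma, the bound $K_H+1$ holds for $w$.

Any vector $w_t$ with $2^{j-2}<\|w_t\|\le2^{j-1}$ is a convex combination of $2^j\mathcal V$, with weights that can be chosen measurably. Round it at random with these weights, independently across time. The rounding is unbiased and multiplies the norm by less than $4$.

Play the average, over the rounding, of the actions of the Step 3 policy. By linearity and Jensen's inequality, this policy has loss at most $K_H+1$ whenever $L^*(\mathcal D)\le1/4$. Rescaling gives, for each $\lambda$, a policy $\pi_\lambda$ with loss at most $4(K_H+1)\lambda$ whenever $L^*(\mathcal D)\le\lambda$. By Lemma 1(a), we may take $\pi_\lambda(0)=0$.

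**Step 5: General exponents and unknown budgets.** The optimal loss with exponent $1$ is at most the optimal loss with exponent $q$. Lemma 1(d), applied with exponent $1$, therefore gives Equation 2 for all priors, with $K=4^{q+1}(K_H+1)$. Lemma 2 completes the proof. ∎

## Appendix F. Proof of Theorem 4

**The simulator.** Let $n=k^2$ and $h=8^n$, so that $nh\le16^n\le H$. Divide the first $nh$ steps into phases $1,\dots,n$ of length $h$. On any remaining steps, charge only a norm of the action. Group the phases into $k$ consecutive blocks of $k$ phases. Let $\mathcal S$ consist of the sets $S\subset\{1,\dots,n\}$ that contain exactly one phase from each block.

For $y\in\mathbb R^h$, let $\|y\|_{(j)}$ be $2^j/h$ times the sum of the $h4^{-j}$ largest values $|y_t|$. This is a norm, and
$$\|y\|_{(j)}\le\min\{2^{-j}\|y\|_\infty,\ 2^j\|y\|_1/h\}. \tag{12}$$

Put $\beta_{j,S}=\sum_{i\in S}2^{-|i-j|}$. Then $\beta_{j,S}\le3$. The sum of $\beta_{j,S}$ over the phases $j$ of one block is at most $7$: the element of $S$ in that block contributes at most $3$, and the elements on each side contribute at most $2$ in total.

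Take scalar states $s_t=w_t$ and actions $a_t\in\mathbb R^{\mathcal S}$. A superscript $j$ denotes restriction to phase $j$. Define
$$N(z)=\sum_{S\in\mathcal S}\max_j\frac{\|a_S^j\|_{(j)}}{\beta_{j,S}}+\sum_je_j,\qquad e_j=\Big\|s^j-\sum_{S\in\mathcal S}a_S^j\Big\|_{(j)}.$$
This is a seminorm with no free action.

The prior $\mathcal D_S$ puts mass $4^{-i}$ on the radius $2^i$ for each $i\in S$, and the remaining mass on $0$.

**A known prior has constant loss.** Given $S$, set the coordinate $a_{t,S}$ equal to $w_t$ and all other coordinates to zero. Couple $|w_t|\le\sigma_t$. Let $n_{ij}$ count the radii equal to $2^i$ in phase $j$, and put
$$Z=\max\Big\{1,\ \max_{i\in S,\,j\le n}4^in_{ij}/h\Big\}.$$
Applying Equation 12 to each radius separately,
$$\|w^j\|_{(j)}\le\sum_{i\in S}\min\{2^{i-j},\,2^{i+j}n_{ij}/h\}\le Z\beta_{j,S}.$$
Thus $N(z)\le Z$.

A binomial variable $X$ satisfies $\Pr(X\ge y)\le2^{-y}$ for $y\ge6\,\mathbb EX$. Each $n_{ij}$ has mean $h4^{-i}\ge2^n$. So for $x\ge6$,
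$$\Pr(Z\ge x)\le n^22^{-x2^n}\le2^{-x}.$$
Hence $L^*(\mathcal D_S)\le C_q$ for a constant depending only on $q$.

**An unknown prior has loss of order $k$.** Draw $S=\{j_1,\dots,j_k\}$ by choosing one phase uniformly and independently from each block. During phase $j$, let
$$w_t=2^j\,\mathbf 1\{\sigma_t=2^j\}.$$
Given $S$, this process is $\mathcal D_S$-admissible. Its values before block $b$ are independent of $j_b$.

For $j\in S$, write $\nu=h4^{-j}$. Then $\|w^j\|_{(j)}=\min\{n_{jj},\nu\}/\nu$. Since $n_{jj}$ has mean $\nu$ and variance at most $\nu$, this ratio has expectation at least $1-1/(2\sqrt\nu)\ge1/2$.

Fix any policy, and set
$$x_{S'}^b=\max_{j\le bk}\frac{\|a_{S'}^j\|_{(j)}}{\beta_{j,S'}},\qquad X^b=\sum_{S'\in\mathcal S}x_{S'}^b,\qquad x^0_{S'}=0.$$
These quantities are nondecreasing in $b$. The triangle inequality and $\beta_{j,S'}\le3$ give
$$\|w^{j_b}\|_{(j_b)}\le e_{j_b}+3(X^b-X^{b-1})+\sum_{S'}\beta_{j_b,S'}\,x_{S'}^{b-1}.$$
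By causality, $x^{b-1}$ is independent of $j_b$. The last sum therefore has expectation at most $(7/k)\,\mathbb EX^{b-1}$. Taking expectations and summing over $b$,
$$\frac k2\le\mathbb E\sum_je_j+10\,\mathbb EX^k\le10\,\mathbb EN(z).$$
So some $S$ has $L(\pi|\mathcal D_S)\ge k/20$. The theorem follows with $c_q=1/(20C_q)$. ∎
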